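\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inertial Primal Dual Dynamics with Hessian-driven Damping:\\ A Harmonic Mean Law for the Worst-Case Rate\\ under Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate of the inertial primal dual system with Hessian-driven damping introduced by Wang and Peypouquet, on strongly convex-strongly concave problems with a bilinear coupling of bounded norm. Let $\kappa_f,\kappa_g\in[1,\infty]$ be the two condition numbers, not both equal to one, and let $p$ be the harmonic mean of $1+\kappa_f^{-1/2}$ and $1+\kappa_g^{-1/2}$. If the extrapolation coefficient is $\theta t$, the primal dual gap is $\cO(t^{-p/\theta})$ uniformly over the class. For all positive damping coefficients and sufficiently large initial times, this order is attained by one problem on $\ell^2$, which is not of class $C^2$. On every finite horizon it is also attained by a finite-dimensional $C^\infty$ problem, with a constant independent of the horizon. For $\theta=\frac1{\alpha-1}$ and no bound on the smoothness constants, the known rate $\cO(t^{-(\alpha-1)})$ is therefore optimal as a uniform estimate. The exponent becomes $\frac43(\alpha-1)$ when one of the two functions is a multiple of the squared norm.
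\end{abstract}

\section{Introduction}

Let $\X,\Y$ be real Hilbert spaces, let $f:\X\to\R$ and $g:\Y\to\R$ be continuous and strongly convex, and let $A:\X\to\Y$ be linear and bounded. The problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y}\ \mathcal L(x,y)=f(x)+\ip{Ax}{y}-g(y)
\end{equation}
has a unique saddle point $s^*=(x^*,y^*)$. The quality of a point $s=(x,y)$ is measured by the primal dual gap
$$F(s)=\mathcal L(x,y^*)-\mathcal L(x^*,y).$$
Our aim is to find, up to a constant factor, the worst-case decay of $F$ along an inertial system that does not use the strong convexity parameters.

\subsection*{Inertial Dynamics under Strong Convexity}

The equation $\ddot x+\frac\alpha t\dot x+\nabla\phi(x)=0$ models Nesterov's accelerated method \cite{SBC}. For strongly convex $\phi$, the values converge at the rate $\cO(t^{-2\alpha/3})$ \cite{ACPR}. Aujol, Dossal and Rondepierre \cite{ADR} showed that the exponent improves when $\ip{\nabla\phi(x)}{x-x^*}\ge h(\phi(x)-\min\phi)$ with $h>1$, and that a Lipschitz gradient provides such an $h$. Hessian-driven damping was studied in \cite{AABR,APR}. The high-resolution model of Nesterov's method contains such a term, and it converges linearly on smooth strongly convex functions without knowledge of the modulus \cite{LSY}.

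Sharp lower bounds for autonomous minimization methods have recently been obtained by combining convex interpolation \cite{THG} with orthogonal sums of planar spirals. Pokutta and Stellato \cite{PS} treat Nesterov's method with constant momentum. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} treat the heavy ball flow and its discretizations. For the flow, their examples approach the optimal exponent as the dimension and the smoothness constant grow.

\subsection*{Coupled Systems with Extrapolation}

For problem \eqref{P}, Wang and Peypouquet \cite{WP} introduced the system
\begin{equation}\label{PD}\tag{PD-AVD-H}
\left\{\begin{aligned}
\ddot x+\tfrac\alpha t\dot x+\beta_f\nabla^2f(x)\dot x+c(t)\big[\nabla f(x)+A^*(y+\theta t\dot y)\big]&=0,\\
\ddot y+\tfrac\alpha t\dot y+\beta_g\nabla^2g(y)\dot y+c(t)\big[\nabla g(y)-A(x+\theta t\dot x)\big]&=0,
\end{aligned}\right.
\end{equation}
where $c(t)=\gamma+\frac rt$ and $t\ge t_0>0$. The version without Hessian terms goes back to \cite{ZDC}; see \cite{HF} for its convergence theory in the convex case. Hessian damping is combined with Tikhonov regularization in \cite{SHL}, and systems tuned with a known strong convexity parameter converge linearly \cite{WP,ZXH}.

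For strongly convex $f,g$ of class $C^2$, it is proved in \cite[Theorem 12]{WP} that
\begin{equation}\label{WPrate}
F(s(t))=\cO\big(t^{-(\alpha-1)}\big)\qquad\text{if }\ \alpha\ge3,\quad \theta=\tfrac1{\alpha-1},\quad r\ge\max(\beta_f,\beta_g).
\end{equation}
The proof gives a \emph{uniform} estimate: its constant depends on the problem only through the strong convexity parameters and the initial energy. We ask how far an estimate of this kind can be improved.

\subsection*{Our contribution}

For $0<\mu\le L\le\infty$ with $\mu$ finite, let $\cS_{\mu,L}$ be the class of continuous $\mu$-strongly convex functions which, if $L<\infty$, have an $L$-Lipschitz gradient. Fix $(\mu_f,L_f)$, $(\mu_g,L_g)$ and $M>0$. We call problem \eqref{P} \emph{admissible} if $f\in\cS_{\mu_f,L_f}$, $g\in\cS_{\mu_g,L_g}$ and $\|A\|\le M$. Set
\begin{equation}\label{p}
\delta_f=\sqrt{\frac{\mu_f}{L_f}},\qquad \delta_g=\sqrt{\frac{\mu_g}{L_g}},\qquad p=\frac{2(1+\delta_f)(1+\delta_g)}{2+\delta_f+\delta_g}\in[1,2].
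\end{equation}
Throughout, $\alpha,r\ge0$ and $\beta_f,\beta_g,\gamma,\theta>0$ are arbitrary. The lower bounds assume $p<2$, which excludes only the case $L_f/\mu_f=L_g/\mu_g=1$.

\begin{itemize}
\item The gap is $\cO(t^{-p/\theta})$ uniformly over admissible problems (Theorem \ref{T:upper}). No relation among $\alpha,\theta,r,\beta_f,\beta_g$ is needed. In the setting of \eqref{WPrate}, the exponent improves as soon as one of $L_f,L_g$ is finite.

\item There are an admissible problem on $\ell^2\times\ell^2$ and a trajectory with $t^{p/\theta}F(s(t))\to2/p$ (Theorem \ref{T:exact}). This problem is not of class $C^2$, and the Hessian terms are read as time derivatives of (sub)gradients.

\item On every finite horizon, the order $t^{-p/\theta}$ is attained by a finite-dimensional admissible problem of class $C^\infty$, with a constant independent of the horizon (Theorem \ref{T:smooth}). If $L_f$ or $L_g$ is infinite, we take $t_0$ sufficiently large. In particular, \eqref{WPrate} is optimal as a uniform estimate under the hypotheses of \cite{WP}.

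\item With an arbitrarily small loss in the exponent, one finite-dimensional admissible problem, not required to be $C^2$, gives the lower bound for all large times (Theorem \ref{T:finite}).
\end{itemize}

The harmonic mean is an effect of the coupling: the better conditioned function compensates in part for the other one. For instance, $L_f=\infty$ and $L_g=\mu_g$ give $p=4/3$. To capture this effect, we add a quadratic form built from $A$ to the energy of \cite{WP}. Our examples use sums of spirals, as in \cite{PS,PT}. Here two convex functions have to be built along one trajectory, and we let the frequencies drift to infinity so that the exponent is attained exactly.

In order to cover all admissible problems, we call \emph{trajectory} a $C^2$ curve $s=(x,y)$, together with a $C^1$ curve $w=(u,v)$, such that $u\in\partial f(x)$, $v\in\partial g(y)$ and
\begin{equation}\label{sys}
\ddot s+\tfrac\alpha t\dot s+B\dot w+c(t)\big[w+J(s+\theta t\dot s)\big]=0,
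\end{equation}
where $B(x,y)=(\beta_fx,\beta_gy)$ and $J(x,y)=(A^*y,-Ax)$. If $f$ and $g$ are $C^2$, these are exactly the solutions of \eqref{PD}. The size of the initial data is
$$\cE_0=\|\dot s(t_0)\|^2+\ip{w(t_0)+Js^*}{s(t_0)-s^*}.$$
When $L_f$ and $L_g$ are finite, $\cE_0$ is comparable to $\|\dot s(t_0)\|^2+\|s(t_0)-s^*\|^2$. Since \eqref{sys} is invariant under the exchange $(x,f,A)\leftrightarrow(y,g,-A^*)$, we assume that $\delta_f\le\delta_g$.

\section{Worst-Case Rates I: The Upper Bound}\label{S:upper}

In this section, $C$ denotes constants that depend only on $t_0$, on the coefficients of the system and on $\mu_f,L_f,\mu_g,L_g,M$.

\subsection{The Primal Dual Gap}

Replace $f$ by $f(x^*+\cdot)-f(x^*)+\ip{A^*y^*}{\cdot}$, and $g$ by $g(y^*+\cdot)-g(y^*)-\ip{Ax^*}{\cdot}$. This translates the trajectories and preserves admissibility, the gap and $\cE_0$. Hence we may suppose that
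$$s^*=0,\qquad f(0)=\min f=0,\qquad g(0)=\min g=0,\qquad F(s)=f(x)+g(y).$$
The first lemma is a rearrangement of a standard inequality; see \cite{THG}.

\begin{lemma}\label{L:flat}
Let $\phi\in\cS_{\mu,L}$ satisfy $\phi(0)=\min\phi=0$, let $v\in\partial\phi(y)$, and set $\delta=\sqrt{\mu/L}$. Then $\ip vy\ge(1+\delta)\phi(y)$. If $L<\infty$ and $\nu=\sqrt{\mu L}$, then
$$\ip vy\ge(1+\delta)\phi(y)+\frac1{2L}\|v-\nu y\|^2.$$
\end{lemma}

\begin{proof}
The case $L=\infty$ is convexity. If $L=\mu$, then $\phi=\frac\mu2\|\cdot\|^2$ and equality holds. Otherwise, $\phi-\frac\mu2\|\cdot\|^2$ is convex, is minimal at $0$ and has an $(L-\mu)$-Lipschitz gradient. Therefore
$$\ip vy-\phi(y)\ge\frac\mu2\|y\|^2+\frac{\|v-\mu y\|^2}{2(L-\mu)}=\frac\delta{1+\delta}\ip vy+\frac{\|v-\nu y\|^2}{2(L-\mu)}.$$
Multiply by $1+\delta$ and rearrange.
\end{proof}

We now correct the gap by a quadratic form. Let
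$$k=\frac{\delta_g-\delta_f}{2+\delta_f+\delta_g}\in\Big[0,\frac13\Big],$$
so that
\begin{equation}\label{kp}
(1+k)(1+\delta_f)=(1-k)(1+\delta_g)=p,\qquad 2-p=\frac{2(1-\delta_f\delta_g)}{2+\delta_f+\delta_g}.
\end{equation}
If $k=0$, set $\ell=0$. If $k>0$, then $L_g<\infty$ and $p<2$, and we set $\ell=(2-p)k/\nu_g$ with $\nu_g=\sqrt{\mu_gL_g}$. Define
\begin{align*}
Q(s)&=k\ip{Ax}y+\tfrac\ell2\|Ax\|^2, & Ks&=\big((1+k)x,\ (1-k)y-\ell Ax\big),\\
\Phi&=F(s)+Q(s), & \Psi&=\ip w{Ks}+2Q(s).
\end{align*}

\begin{lemma}\label{L:static}
For all $s=(x,y)$ and $w\in\partial f(x)\times\partial g(y)$, we have
$$\Phi\ge\tfrac12F,\qquad \Psi\ge p\,\Phi,\qquad \|s\|^2+\ip ws\le C\Psi.$$
\end{lemma}

\begin{proof}
If $k=0$, the claims follow from Lemma \ref{L:flat} and strong convexity. Let $k>0$. By \eqref{kp}, we have $\frac k{2-p}=\frac{\delta_g-\delta_f}{2(1-\delta_f\delta_g)}\le\frac{\delta_g}2$. Since $\delta_g\nu_g=\mu_g$, completing the square gives
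$$Q\ge-\frac{k^2}{2\ell}\|y\|^2=-\frac{k\nu_g}{2(2-p)}\|y\|^2\ge-\frac{\mu_g}4\|y\|^2\ge-\frac12g(y).$$
This proves the first claim. Put $d=v-\nu_gy$. Lemma \ref{L:flat}, \eqref{kp} and the choice of $\ell$ yield
\begin{align*}
\Psi-p\Phi&\ge\frac{1-k}{2L_g}\|d\|^2-\ell\ip v{Ax}+(2-p)Q\\
&=\frac{1-k}{2L_g}\|d\|^2-\ell\ip d{Ax}+\frac{(2-p)\ell}2\|Ax\|^2\\
&\ge\frac12\Big(\frac{1-k}{L_g}-\frac k{\nu_g}\Big)\|d\|^2=\frac{p-1}{2\nu_g}\|d\|^2\ge0.
\end{align*}
In particular, $\|s\|^2\le CF\le C\Psi$. Finally, $\|v\|\le L_g\|y\|$ gives
$$(1-k)\ip ws\le\Psi+\ell\ip v{Ax}-2Q\le\Psi+C\|s\|^2.\qedhere$$
\end{proof}

\subsection{Energy Estimations}

Along a trajectory, set $\xi=\dot s+\frac1{\theta t}Ks$ and
\begin{align*}
H&=(1+k)\beta_f\big[\ip ux-f(x)\big]+(1-k)\beta_g\big[\ip vy-g(y)\big],\\
W&=\frac12\|\xi\|^2+c(t)\Phi+\frac H{\theta t}.
\end{align*}
By convexity and Lemma \ref{L:static},
\begin{equation}\label{coerc}
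0\le H\le C\Psi,\qquad F+\|s\|^2+\|\dot s\|^2\le CW,\qquad W(t_0)\le C\cE_0.
\end{equation}
When $k=0$ and $\theta=\frac1{\alpha-1}$, the function $t^2W$ is the energy used in \cite[Section 2.2]{WP}.

\begin{lemma}\label{L:energy}
Let $m=\min(\beta_f\mu_f,\beta_g\mu_g)$. For $t\ge t_0$,
$$\dot W\le-\frac{c(t)}{\theta t}\Psi-\Big(\frac m2-\frac Ct\Big)\|\dot s\|^2+\frac C{t^2}\|s\|^2.$$
\end{lemma}

\begin{proof}
The subgradient inequalities at two nearby times give $\frac d{dt}f(x)=\ip u{\dot x}$, $\frac d{dt}g(y)=\ip v{\dot y}$ and $\ip{B\dot w}{\dot s}\ge m\|\dot s\|^2$. For every $z=(z_1,z_2)$, we have $\ip{Jz}z=0$ and
$$\ip{Jz}{Ks-s}=k\ip{Ax}{z_2}+k\ip{Az_1}y+\ell\ip{Az_1}{Ax}=\ip{\nabla Q(s)}z.$$
Take $z=s+\theta t\dot s$, so that $\theta t\xi=z+(Ks-s)$. It follows that
$$\ip{w+Jz}\xi=\dot\Phi+\frac\Psi{\theta t},\qquad \ip{B\dot w}\xi=\ip{B\dot w}{\dot s}+\frac{\dot H-\ell\beta_g\ip{\dot v}{Ax}}{\theta t}.$$
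Differentiating $W$ and substituting \eqref{sys}, we obtain
$$\dot W=-\frac c{\theta t}\Psi-\ip{B\dot w}{\dot s}+\frac{\ell\beta_g}{\theta t}\ip{\dot v}{Ax}+\frac1t\Big\langle\frac{K\dot s}\theta-\alpha\dot s-\frac{Ks}{\theta t},\xi\Big\rangle-\frac{r\Phi}{t^2}-\frac H{\theta t^2}.$$
If $\ell\ne0$, then $\|\dot v\|\le L_g\|\dot y\|$, so the third term is at most $\frac m2\|\dot s\|^2+Ct^{-2}\|s\|^2$. The fourth is at most $Ct^{-1}\|\dot s\|^2+Ct^{-3}\|s\|^2$. The last two are nonpositive.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{T:upper}
Let $t_0>0$. There is a constant $C$ such that every trajectory of every admissible problem satisfies
$$F(s(t))+\|s(t)-s^*\|^2+\|\dot s(t)\|^2\le C\,\cE_0\,t^{-p/\theta}\qquad\text{for all }t\ge t_0.$$
\end{theorem}

\begin{proof}
By Lemma \ref{L:energy} and the inequality $\|s\|^2+H\le C\Psi$,
$$\dot W+\frac p{\theta t}W\le-\Big(\frac{c(t)}{\theta t}-\frac C{t^2}\Big)(\Psi-p\Phi)-\Big(\frac m2-\frac Ct\Big)\|\dot s\|^2+\frac{Cp}{t^2}\Phi.$$
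Both coefficients in parentheses are nonnegative after a time $t_*\ge t_0$ that depends only on the parameters. Since $\Psi\ge p\Phi$ and $\gamma\Phi\le W$, we get
$$\frac d{dt}\big(t^{p/\theta}W\big)\le\frac C{t^2}\,t^{p/\theta}W\qquad\text{for }t\ge t_*.$$
On $[t_0,t_*]$, Lemma \ref{L:energy} and \eqref{coerc} give $\dot W\le CW$. Gronwall's lemma yields $t^{p/\theta}W(t)\le CW(t_0)$, and \eqref{coerc} concludes the proof.
\end{proof}

\begin{remark}\label{R:C2}
Uniform rates differ from the eventual behavior on one fixed $C^2$ problem. For such a problem, Taylor's formula gives $\ip ws=(2+o(1))F(s)$ as $s\to0$. The argument above, run with $k=\ell=0$ once $s$ is small, then gives $F=\cO(t^{-p'/\theta})$ for every $p'<2$. The constant now depends on the modulus of continuity of the Hessians. Theorem \ref{T:smooth} shows that it cannot be uniform if $p'>p$.
\end{remark}

\section{Worst-Case Rates II: An Extremal Problem}\label{S:lower}

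From now on, $p<2$. We use the time $\tau=\theta^{-1}\log t$, and primes denote derivatives in $\tau$, so that $s'=\theta t\dot s$. Put
$$\lambda=\frac p2,\qquad q_f=\frac{1-\delta_f}{1+\delta_f}>0,\qquad q_g=\frac{1-\delta_g}{1+\delta_g}\ge0.$$
Then \eqref{p} reads
\begin{equation}\label{lq}
\lambda(q_f+q_g)=2(1-\lambda).
\end{equation}

The following observation motivates the construction. If a curve oscillates quickly in $\tau$ but slowly in $t$, the first three terms of \eqref{sys} are negligible. The remaining equation $w+J(s+s')=0$ implies
$$F'=-\ip ux-\ip vy,\qquad \ip vy-\ip ux=\ip{Ax}y'+2\ip{Ax}y.$$
Where $A$ is small, $\ip ux$ and $\ip vy$ thus agree on average. If Lemma \ref{L:flat} is also nearly an equality for both functions, then $F'\approx-pF$. We first build curves $s,w$ with these features that solve \eqref{sys} exactly. We then find $f$ and $g$ by interpolation.

\subsection{A Curve with Increasing Frequencies}

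Let $\eta=\min(\theta/4,1/2)$. For integers $j\ge1$, set
$$\nu_{f,j}=\begin{cases}\sqrt{\mu_fL_f}&\text{if }L_f<\infty,\\ M\eta j&\text{if }L_f=\infty,\end{cases}$$
and define $\nu_{g,j}$ in the same way. Choose $j_0$ such that $\nu_{f,j},\nu_{g,j}\le M\eta j$ for $j\ge j_0$. Let $\X=\Y$ be the space of square summable complex sequences $(z_j)_{j\ge j_0}$, with the real inner product $\operatorname{Re}\sum_jz_j\overline{\tilde z_j}$. Consider the diagonal operators
$$P=\operatorname{diag}\Big(\frac1{i\eta j}\Big),\qquad D_f=\operatorname{diag}\big(\sqrt{\nu_{f,j}}\big),\qquad D_g=\operatorname{diag}\big(\sqrt{\nu_{g,j}}\big),\qquad A=D_gPD_f.$$
Then $P^*=-P$ and $\|A\|\le M$. The operators $D_f,D_g$ have bounded inverses. They may be unbounded, but we apply them only to finitely supported sequences. After the substitution
\begin{equation}\label{subs}
x=D_f^{-1}X_f,\qquad u=D_fG_f,\qquad y=D_g^{-1}X_g,\qquad v=D_gG_g,
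\end{equation}
equation \eqref{sys} becomes
\begin{equation}\label{norm}
\begin{aligned}
D_f^{-2}\big(\ddot X_f+\tfrac\alpha t\dot X_f\big)+\beta_f\dot G_f+c\,\big[G_f-P(X_g+X_g')\big]&=0,\\
D_g^{-2}\big(\ddot X_g+\tfrac\alpha t\dot X_g\big)+\beta_g\dot G_g+c\,\big[G_g-P(X_f+X_f')\big]&=0.
\end{aligned}
\end{equation}

Fix a nonnegative $\chi\in C^\infty(\R)$ with support in $[1,2]$ and $\int\chi^2=1$. For large $\tau$, define
$$N=e^{\eta\tau},\qquad R=\exp\big(-\lambda\tau+N^{-1/2}\big),\qquad a_j=\frac{\chi(j/N)}{\big(\sum_l\chi(l/N)^2\big)^{1/2}},\qquad Z_j=R\,a_j\,e^{i\eta j\tau}.$$
We have $\|Z\|=R$, $N^4\le t$, $R^2\sim t^{-p/\theta}$ and
\begin{equation}\label{R}
R'=-(\lambda+\varepsilon)R,\qquad\text{where }\ \varepsilon=\tfrac\eta2N^{-1/2}.
\end{equation}
The sum $\sum_l\chi(l/N)^2$ is asymptotic to $N$, and each of its $\tau$-derivatives is $\cO(N)$. Hence $a_j$ and each of its derivatives are $\cO(N^{-1/2})$, uniformly in $j$. Also, $\sum_j|a_{j+1}-a_j|=\cO(N^{-1/2})$.

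Let $\omega$ be $R$ times a power of $N$. For a smooth curve $h$, we write $h=\cO_*(\omega)$ if $\|h^{(n)}(\tau)\|=\cO(\omega N^n)$ for every $n\ge0$. We call $h$ a \emph{packet of size $\omega$} if $h_j=b_j(\tau)e^{i\eta j\tau}$, where $b_j=0$ for $j\notin[N,2N]$ and $\|b^{(n)}\|=\cO(\omega)$ for every $n\ge0$. Such a packet is $\cO_*(\omega)$, and $Ph$ is a packet of size $\omega/N$. Let $h^\circ$ be the packet with amplitudes $b+b'$. Then
\begin{equation}\label{circ}
P(h+h')=h+Ph^\circ.
\end{equation}
The curve $Z$ is a packet of size $R$, so $PZ'=Z+\cO(R/N)$. For every packet $h$ of size $R$, we obtain
\begin{equation}\label{pair}
-\ip{Ph}{Z'}=\ip hZ+\cO(R^2/N).
\end{equation}

\subsection{Solving the Equations}

We use an elementary fact about stable linear systems.

\begin{lemma}\label{L:ode}
Let $S_0,S_1$ be real square matrices, acting blockwise on a finite power of $\X$, and suppose that the eigenvalues of $S_0$ have negative real parts. Let $h$ be smooth, with $\|\frac{d^n}{dt^n}h\|=\cO(t^{-a-nb})$ for all $n\ge0$, where $a\ge0$ and $0\le b\le1$. Then every solution of $\dot E=(S_0+S_1/t)E+h$ satisfies the same estimates.
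\end{lemma}

\begin{proof}
A quadratic Lyapunov function for $S_0$ shows that the homogeneous equation is uniformly exponentially stable for large $t$. Variation of constants gives the case $n=0$. The $n$-th derivative of $E$ solves the same equation with the forcing term
$$\frac{d^nh}{dt^n}+\sum_{l=1}^n\binom nl\frac{(-1)^l\,l!}{t^{l+1}}S_1\frac{d^{n-l}E}{dt^{n-l}}.$$
By induction, and since $b\le1$, this term is $\cO(t^{-a-nb})$. Variation of constants applies again.
\end{proof}

If $\omega\asymp t^{-a}$ and $b=1-\eta/\theta$, the estimates in Lemma \ref{L:ode} are equivalent to $h=\cO_*(\omega)$.

\begin{lemma}\label{L:sol}
For large $\tau$, system \eqref{norm} has a smooth solution $X_f,X_g,G_f,G_g$, supported in $\{j\le2N(\tau)\}$, such that each of the four curves equals $Z+\cO_*(R/N)$ and
\begin{equation}\label{phase}
\begin{aligned}
-\ip{G_f-X_f}{Z'}&=(\lambda q_f-2\varepsilon)R^2+\cO(R^2/N),\\
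-\ip{G_g-X_g}{Z'}&=\lambda q_gR^2+\cO(R^2/N).
\end{aligned}
\end{equation}
The curve $X_f$ is a packet of size $R$. So is $X_g$ if $q_g>0$, while $X_g=G_g$ if $q_g=0$.
\end{lemma}

\begin{proof}
Start from the packets
$$\bar X_f=Z,\qquad \bar G_g=P(Z+Z'),\qquad \bar X_g=\bar G_g-\lambda q_gPZ,\qquad \bar G_f=P(\bar X_g+\bar X_g').$$
By \eqref{circ}, each differs from $Z$ by a packet of size $R/N$, and
$$\bar G_g-\bar X_g=\lambda q_gPZ,\qquad \bar G_f-\bar X_f=P(2Z^\circ-\lambda q_gZ)+\cO_*(R/N^2).$$
We have $\ip{Z^\circ}Z=R^2+RR'=(1-\lambda-\varepsilon)R^2$. Thus \eqref{pair} and \eqref{lq} show that these packets satisfy \eqref{phase}. They also make both square brackets in \eqref{norm} vanish. Since $\frac d{dt}=\frac1{\theta t}\frac d{d\tau}$ and $N/t\le N^{-3}$, they solve \eqref{norm} up to residuals $h_f,h_g=\cO_*(R/N^3)$.

We remove $h_g$ first. If $q_g>0$, add to $\bar G_g$ a solution of $\beta_g\dot E+cE=-h_g$. If $q_g=0$, then $D_g^2=\mu_gI$ and $\bar X_g=\bar G_g$, and we add to both curves a solution of
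$$\mu_g^{-1}\big(\ddot E+\tfrac\alpha t\dot E\big)+\beta_g\dot E+cE=-h_g.$$
In both cases Lemma \ref{L:ode} applies, because $\beta_g,\gamma>0$, and gives $E=\cO_*(R/N^3)$. In the second case, $h_f$ changes by $-cP(E+E')=\cO_*(R/N^2)$.

With $h_f$ so updated, add to $\bar G_f$ a solution of $\beta_f\dot E+cE=-h_f$. It is $\cO_*(R/N^2)$ by Lemma \ref{L:ode}, and now \eqref{norm} holds. As $\|Z'\|=\cO(RN)$, the corrections preserve \eqref{phase}. We take zero initial data for all of them at one fixed time. Since their equations act coordinatewise, they are supported in $\{j\le2N(\tau)\}$.
\end{proof}

\subsection{Convex Interpolation}

The next lemma provides the inequalities that make interpolation possible.

\begin{lemma}\label{L:interp}
Let $U$ and $V$ be curves of the form $Z+\cO_*(R/N)$ such that, for a constant $\zeta\ge0$,
\begin{equation}\label{UV}
-\ip{U-V}{Z'}=(\lambda-\zeta\varepsilon)R^2+\cO(R^2/N).
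\end{equation}
Set $\varphi(\tau)=-\int_\tau^\infty\ip U{V'}$ and $\hat\varphi=\ip UV-\varphi$. There is $\tau_1$ such that $\varphi,\hat\varphi>0$ on $[\tau_1,\infty)$ and
$$\Delta(\sigma,\tau):=\varphi(\sigma)+\hat\varphi(\tau)-\ip{U(\tau)}{V(\sigma)}\ge0\qquad\text{for all }\sigma,\tau\ge\tau_1.$$
\end{lemma}

\begin{proof}
Since $U-V=\cO(R/N)$ and $V'-Z'=\cO(R)$, we may replace $Z'$ by $V'$ in \eqref{UV}. Write $\ip U{V'}=\frac12(\|V\|^2)'+\ip{U-V}{V'}$, and use $\lambda R^2=-RR'-\varepsilon R^2$. Integration gives
\begin{equation}\label{phis}
\varphi=R^2-I+\cO(R^2/N),\qquad \hat\varphi=I+\cO(R^2/N),\qquad I(\tau)=(1+\zeta)\int_\tau^\infty\varepsilon R^2.
\end{equation}
Therefore $\varphi\sim R^2$ and $\hat\varphi\asymp N^{-1/2}R^2$.

Below, $N=N(\tau)$, $\varrho=\eta N|\sigma-\tau|$, and limits are taken as $\min(\sigma,\tau)\to\infty$. We have
\begin{equation}\label{corr}
\ip{U(\tau)}{V(\sigma)}=R(\sigma)R(\tau)\Big[\Gamma+\cO\Big(\frac1{N(\min(\sigma,\tau))}\Big)\Big],\qquad \Gamma=\sum_ja_j(\sigma)a_j(\tau)\cos\frac{j\varrho}N.
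\end{equation}
If $\eta|\sigma-\tau|\ge\log2$, then $a(\sigma)$ and $a(\tau)$ have disjoint supports and $\Gamma=0$. Otherwise, the sequence $a_j(\sigma)a_j(\tau)$ has total variation $\cO(1/N)$, and the partial sums of $\cos(j\varrho/N)$ are $\cO(N/\varrho)$. Summation by parts gives, in both cases,
\begin{equation}\label{abel}
|\Gamma|\le C_1/\varrho
\end{equation}
for a constant $C_1\ge1$. We distinguish three ranges of $\varrho$.

\smallskip
\emph{Case 1: $\varrho\le\frac14$.} By the definitions of $\varphi$ and $\hat\varphi$,
$$\Delta(\sigma,\tau)=\int_\tau^\sigma\!\int_\tau^{\sigma_2}\ip{U'(\sigma_1)}{V'(\sigma_2)}\,d\sigma_1\,d\sigma_2.$$
The integrand equals
$$R(\sigma_1)R(\sigma_2)\Big[\sum_j\eta^2j^2a_j(\sigma_1)a_j(\sigma_2)\cos\big(\eta j(\sigma_1-\sigma_2)\big)+\cO(N)\Big].$$
Only indices $N/2\le j\le3N$ contribute, so each cosine is at least $\cos\frac34>\frac12$. Moreover, $\sum_ja_j(\sigma_1)a_j(\sigma_2)\to1$. The integrand is therefore positive for large $\tau$, and $\Delta\ge0$.

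\smallskip
\emph{Case 2: $\frac14\le\varrho\le\sqrt N$.} Here $|\sigma-\tau|\to0$, so \eqref{phis} and \eqref{corr} give $\Delta=R(\tau)^2(1-\Gamma+o(1))$. If $\varrho\ge2C_1$, then $\Gamma\le\frac12$ by \eqref{abel}. For $\varrho\in[\frac14,2C_1]$, convergence of Riemann sums gives, uniformly,
$$\Gamma=\int_1^2\chi(z)^2\cos(\varrho z)\,dz+o(1).$$
The maximum of this integral over $\varrho\in[\frac14,2C_1]$ is less than $1$. Hence $\Delta>0$ eventually.

\smallskip
\emph{Case 3: $\varrho\ge\sqrt N$.} Now $\Gamma=\cO(N^{-1/2})$. If $\sigma<\tau$, then $R(\tau)\le R(\sigma)$, and \eqref{corr} gives $\ip{U(\tau)}{V(\sigma)}=o(R(\sigma)^2)$, which is eventually less than $\varphi(\sigma)$. If $\sigma>\tau$, then $\ip{U(\tau)}{V(\sigma)}=\cO(N^{-1/2})R(\sigma)R(\tau)$, whereas
$$\varphi(\sigma)+\hat\varphi(\tau)\ge2\sqrt{\varphi(\sigma)\hat\varphi(\tau)}\asymp N^{-1/4}R(\sigma)R(\tau).$$
Again $\Delta>0$ eventually.
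\end{proof}

\subsection{Attainment of the Rate}

\begin{theorem}\label{T:exact}
Assume that $p<2$. There are an admissible problem on $\ell^2\times\ell^2$, a time $t_1>0$ and a trajectory on $[t_1,\infty)$ along which the gap is positive and
$$\lim_{t\to\infty}t^{p/\theta}F(s(t))=\frac2p.$$
\end{theorem}

\begin{proof}
Define $x,u,y,v$ by \eqref{subs} and Lemma \ref{L:sol}, so that \eqref{sys} holds. We construct $f$ first, and drop the subscript $f$ from the notation. Put $\hat u=u-\mu x$.

If $L<\infty$, let
$$U=\frac{G-\delta X}{1-\delta},\qquad V=\frac{X-\delta G}{1-\delta},\qquad \hat x=x-\frac{\hat u}{L-\mu}.$$
With $\nu=\sqrt{\mu L}$, a direct computation gives
$$\hat u=\sqrt\nu\,(1-\delta)U,\qquad \hat x=\frac V{\sqrt\nu\,(1+\delta)},\qquad U-V=\frac{G-X}q.$$
If $L=\infty$, then $q=1$, and we let
$$U=G-\mu D^{-2}X,\qquad V=X,\qquad \hat x=x,$$
so that $\hat u=DU$ and $\hat x=D^{-1}V$. In this case $D^{-2}X=M^{-1}P(iX)$ is a packet of size $R/N$. Since $\ip{iZ}Z=0$, \eqref{pair} gives $\ip{D^{-2}X}{Z'}=\cO(R^2/N)$.

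In both cases, \eqref{phase} shows that Lemma \ref{L:interp} applies with $\zeta=2/q$. Moreover,
$$\ip{\hat u(\tau)}{\hat x(\sigma)}=q\ip{U(\tau)}{V(\sigma)},\qquad \|\hat u\|=\cO(\sqrt N\,R)\to0.$$
As usual in convex interpolation \cite{THG}, we take a supremum of affine functions:
$$\psi(z)=\sup_{\tau\ge\tau_1}\big\{\ip{\hat u(\tau)}z-q\hat\varphi(\tau)\big\}.$$
This function is convex and Lipschitz. Letting $\tau\to\infty$ shows that $\psi\ge0$, and $\psi(0)=0$ because $\hat\varphi>0$. By Lemma \ref{L:interp}, at $z=\hat x(\sigma)$ the supremum is attained for $\tau=\sigma$. Hence
\begin{equation}\label{psi}
\psi(\hat x(\sigma))=q\varphi(\sigma),\qquad \hat u(\sigma)\in\partial\psi(\hat x(\sigma))\qquad\text{for all }\sigma\ge\tau_1.
\end{equation}
Define $f=\frac\mu2\|\cdot\|^2+f_0$, where $f_0=\psi$ if $L=\infty$, and otherwise $f_0$ is the Moreau envelope
$$f_0=\min_z\Big\{\psi(z)+\frac{L-\mu}2\|\cdot-z\|^2\Big\}.$$
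Then $f_0$ is convex and Lipschitz, $f\in\cS_{\mu,L}$, and $f(0)=\min f=0$. If $L<\infty$, \eqref{psi} shows that the minimum defining $f_0(x(\sigma))$ is attained at $\hat x(\sigma)$, whence $\nabla f_0(x(\sigma))=\hat u(\sigma)$. In both cases, $u\in\partial f(x)$ and $f(x)\ge q\varphi>0$ along the curve.

If $q_g>0$, we construct $g$ in the same way, with $\zeta=0$. If $q_g=0$, then $X_g=G_g$ means that $v=\mu_gy$, and we take $g=\frac{\mu_g}2\|\cdot\|^2$. We have obtained an admissible problem with saddle point $0$, and a trajectory defined for $t\ge t_1=e^{\theta\tau_1}$.

Finally, \eqref{phase} gives
$$f(x(\tau))=-\int_\tau^\infty\ip{G_f}{X_f'}=\frac12\|X_f(\tau)\|^2-\int_\tau^\infty\ip{G_f-X_f}{X_f'}\sim\frac{1+q_f}2R^2,$$
and likewise $g(y(\tau))\sim\frac{1+q_g}2R^2$. By \eqref{lq}, $F\sim R^2/\lambda\sim\frac2p\,t^{-p/\theta}$.
\end{proof}

\begin{remark}
If $L_g<\infty$, then $\|y(t)\|^2\sim t^{-p/\theta}/\sqrt{\mu_gL_g}$ along this trajectory. The distance estimate in Theorem \ref{T:upper} is therefore also sharp when $p<2$ and at least one smoothness constant is finite.
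\end{remark}

\section{Worst-Case Rates III: The Finite-Dimensional Case}\label{S:finite}

\subsection{Smooth Problems on a Finite Horizon}

We now transfer the lower bound to classical solutions of \eqref{PD}. Mollification is used for the same purpose in \cite[Remark 2.4]{PT}. It need not give convergence of the Hessians, so we pass to a first order system, in the spirit of \cite{AABR,APR}.

\begin{theorem}\label{T:smooth}
Assume that $p<2$, and let $t_1$ be as in Theorem \ref{T:exact}. Let $t_0>0$, with $t_0\ge t_1$ if $\max(L_f,L_g)=\infty$, and put $\bar t=\max(t_0,t_1)$. There is $c_0>0$ with the following property. For every $T\ge\bar t$, there are a finite-dimensional admissible problem with $f,g\in C^\infty$ and a solution of \eqref{PD} on $[t_0,\infty)$ such that
$$F(s(t))\ge c_0\,\cE_0\,t^{-p/\theta}>0\qquad\text{for all }t\in[\bar t,T].$$
\end{theorem}

\begin{proof}
Let $f,g,F,s,w$ be those of Theorem \ref{T:exact}, and suppose first that $t_0\ge t_1$. On $[t_0,T]$, the curves $x,y,u,v$ lie in a finite-dimensional coordinate subspace, which is invariant under $A$ and $A^*$. We restrict the problem to this subspace; $(s,w)$ is still a trajectory on $[t_0,T]$.

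Mollify the convex Lipschitz functions $f-\frac{\mu_f}2\|\cdot\|^2$ and $g-\frac{\mu_g}2\|\cdot\|^2$, and add back the quadratic terms. This gives $C^\infty$ functions $f_n\in\cS_{\mu_f,L_f}$ and $g_n\in\cS_{\mu_g,L_g}$ with Lipschitz gradients. Their sum $\widetilde F_n(x,y)=f_n(x)+g_n(y)$ satisfies $\epsilon_n:=\sup|\widetilde F_n-F|\to0$. Also, $\nabla\widetilde F_n(s(t_0))$ is bounded independently of $n$ and $T$.

Let $\Lambda(t)=\frac\alpha tI-cB^{-1}+c\,\theta tJ$. In terms of $\pi=\dot s+Bw+\Lambda s$, equation \eqref{sys} is equivalent to
\begin{equation}\label{first}
\dot s=-Bw+\pi-\Lambda s,\qquad \dot\pi=-cB^{-1}(\pi-\Lambda s)+(\dot\Lambda-cJ)s.
\end{equation}
Let $(s_n,\pi_n)$ solve \eqref{first} with $w_n=\nabla\widetilde F_n(s_n)$ in place of $w$, and with the initial value $(s,\pi)(t_0)$. This solution is smooth and global, and $s_n$ solves \eqref{PD} for $f_n,g_n$. The subgradient inequalities for $\widetilde F_n$ and $F$ give $\ip{w_n-w}{s_n-s}\ge-2\epsilon_n$. Hence
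$$d_n=\ip{B^{-1}(s_n-s)}{s_n-s}+\|\pi_n-\pi\|^2$$
satisfies $\dot d_n\le C_Td_n+4\epsilon_n$ on $[t_0,T]$, with $C_T$ independent of $n$. As $d_n(t_0)=0$, we conclude that $s_n\to s$ uniformly on $[t_0,T]$.

The new saddle point $s_n^*$ satisfies $\nabla\widetilde F_n(s_n^*)=-Js_n^*$. This vector is orthogonal to $s_n^*$, so $\widetilde F_n(s_n^*)\le\widetilde F_n(0)$ by convexity. Thus $F(s_n^*)\le2\epsilon_n$ and $s_n^*\to0$. The new gap along $s_n$ is
$$\widetilde F_n(s_n)-\widetilde F_n(s_n^*)+\ip{Js_n^*}{s_n},$$
and it converges to $F(s)$ uniformly on $[t_0,T]$. For large $n$, it is at least $\frac12F(s(t))\ge c_1t^{-p/\theta}$, where $c_1>0$ does not depend on $T$. Since $\dot s_n(t_0)=\dot s(t_0)+B(w-w_n)(t_0)$, the new value of $\cE_0$ is bounded independently of $T$ for large $n$. It is positive, because it dominates the gap at $t_0$. This proves the claim for $t_0\ge t_1$.

If $t_0<t_1$, then $L_f,L_g<\infty$. Apply the above at $t_1$, and continue the solution backward to $t_0$. Along any solution, $\|\ddot s\|\le C(\|\dot s\|+\|s-s^*\|)$ on $[t_0,t_1]$, with $C$ depending only on the parameters. By Gronwall's lemma, the sizes of the data at $t_0$ and at $t_1$ are comparable, uniformly in $T$.
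\end{proof}

\begin{remark}
Take the parameters in \eqref{WPrate} and $L_f=L_g=\infty$, so that $p/\theta=\alpha-1$. The problems in Theorem \ref{T:smooth} satisfy all the hypotheses of \cite[Theorem 12]{WP}. For $t_0\ge t_1$, there is thus no uniform bound of the form $\cE_0\cdot o(t^{-(\alpha-1)})$. For an arbitrary $t_0>0$, the exponent $\alpha-1$ still cannot be increased, as one sees by taking $L_f$ and $L_g$ finite and large.
\end{remark}

\subsection{One Problem for All Times}

We can also keep the dimension fixed by freezing the frequencies. The curve $Z$ then consists of equally weighted, equally spaced frequencies in one octave, like the heavy ball examples in \cite[Section 3.2]{PT}.

\begin{theorem}\label{T:finite}
Assume that $p<2$, and let $\varepsilon>0$. There are a finite-dimensional admissible problem, a constant $c_0>0$ and a trajectory, defined for large $t$, such that
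$$F(s(t))\ge c_0\,t^{-(p+2\varepsilon)/\theta}.$$
\end{theorem}

\begin{proof}
We may decrease $\varepsilon$, so we assume that
$$b_\zeta:=\frac{(1+\zeta)\varepsilon}{2(\lambda+\varepsilon)}\le\frac14\qquad\text{for }\zeta\in\{0,2/q_f\}.$$
Choose $\eta>0$ so small that $b_0e^{\lambda/\eta}\ge4$. We repeat Section \ref{S:lower} with this $\eta$, with a large constant integer $N\ge j_0$, with the indices $N<j\le2N$ only, and with
$$a_j=N^{-1/2},\qquad R=e^{-(\lambda+\varepsilon)\tau}.$$
Then $R'=-(\lambda+\varepsilon)R$, as in \eqref{R}, and all the estimates on packets hold with constants independent of $N$.

For fixed $N$, the residuals in Lemma \ref{L:sol} and all their $\tau$-derivatives are $\cO(R/t)$. Lemma \ref{L:ode}, with $b=1$, gives the same for the corrections. After a time that depends on $N$, the corrections and their first derivatives are thus at most $R/N^2$ in norm. The rest of the construction uses only the estimates on the curves and their first derivatives. Hence \eqref{phase}, \eqref{UV}, \eqref{phis} and \eqref{corr} hold from that time on, with constants independent of $N$. In particular,
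$$\varphi=\big(1-b_\zeta+\cO(1/N)\big)R^2,\qquad \hat\varphi=\big(b_\zeta+\cO(1/N)\big)R^2,$$
and both functions are at least $\frac12b_0R^2$ when $N$ is large.

We check that $\Delta\ge0$ for large $N$. If $\eta|\sigma-\tau|\ge1$, then
$$\varphi(\sigma)+\hat\varphi(\tau)\ge\tfrac12b_0e^{\lambda/\eta}R(\sigma)R(\tau)\ge2R(\sigma)R(\tau)\ge\ip{U(\tau)}{V(\sigma)}.$$
If $\eta|\sigma-\tau|\le1$, then \eqref{abel} holds by summing a geometric series. Cases 1 and 2 in the proof of Lemma \ref{L:interp} apply unchanged, with $\chi$ the indicator function of $[1,2]$ and with limits taken as $N\to\infty$. In Case 3,
$$\ip{U(\tau)}{V(\sigma)}=\cO(N^{-1/2})R(\sigma)R(\tau)\le b_0R(\sigma)R(\tau)\le\varphi(\sigma)+\hat\varphi(\tau).$$
Fix $N$ large enough, and construct $f$ and $g$ as in Theorem \ref{T:exact}. Then $F\ge q_f\varphi\ge\frac12q_fb_0R^2$, and $R^2=t^{-(p+2\varepsilon)/\theta}$.
\end{proof}

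\section{Conclusions}

On strongly convex-strongly concave problems with bounded coupling, and with condition numbers not both equal to one, the worst-case exponent of \eqref{PD} is $p/\theta$, where $p$ is the harmonic mean of $1+\sqrt{\mu_f/L_f}$ and $1+\sqrt{\mu_g/L_g}$. For a given $\theta$, it does not depend on the viscous damping, on the positive Hessian damping coefficients, or on the bound $M>0$ for the coupling. No choice of these constants yields linear convergence on the class. The dimension of our finite-dimensional examples grows with the horizon, or as the exponent approaches $p/\theta$. We have not determined the worst-case exponent in a prescribed dimension.

\begin{thebibliography}{99}

\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics. \emph{J. Math. Pures Appl.} 81 (2002).

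\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet, P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. \emph{Math. Program.} 168 (2018).

\bibitem{APR} H. Attouch, J. Peypouquet, P. Redont. Fast convex optimization via inertial dynamics with Hessian driven damping. \emph{J. Differential Equations} 261 (2016).

\bibitem{ADR} J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM J. Optim.} 29 (2019).

\bibitem{HF} X. He, Y.-P. Fang. Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724 (2026).

\bibitem{LSY} B. Li, B. Shi, Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. \emph{SIAM J. Optim.} 34 (2024).

\bibitem{PT} D. Pasechnyuk-Vilensky, M. Tak\'a\v c. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584 (2026).

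\bibitem{PS} S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125 (2026).

\bibitem{SBC} W. Su, S. Boyd, E. J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem{SHL} X. Sun, L. He, X. Long. Inertial primal-dual dynamics with Hessian-driven damping and Tikhonov regularization for convex-concave bilinear saddle point problems. arXiv:2412.05931 (2024).

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161 (2017).

\bibitem{WP} Z. Wang, J. Peypouquet. Inertial primal dual dynamics with Hessian-driven damping for saddle point problems. arXiv:2607.26235 (2026).

\bibitem{ZDC} X. Zeng, L. Dou, J. Chen. Accelerated first-order continuous-time algorithm for solving convex-concave bilinear saddle point problem. \emph{IFAC-PapersOnLine} 53 (2020).

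\bibitem{ZXH} Y.-X. Zhang, Y.-B. Xiao, X. He. Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems. arXiv:2610.29723 (2026).

\end{thebibliography}

\end{document}
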